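# Welfare-Centric Clustering with Arbitrary Individual Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Dickerson et al. proposed judging a clustering by individual utilities that depend on travel distance and on the demographic composition of the cluster. Zhang, Esmaeili and Morgenstern gave approximation algorithms for a group-level variant with one particular convex penalty. We study the individual-level problem, in which each person pays their distance plus an arbitrary personal Lipschitz function of their cluster's composition. We give a constant-factor approximation that uses at most $k$ centers and loses only an additive $\varepsilon$ on the composition term. It runs in polynomial time for fixed $\varepsilon$ and fixed group proportions. For the Utilitarian $k$-median objective with $\ell$ groups of comparable size, the ratio is $O(\ell\log(1/\varepsilon))$, and we prove a matching NP-hardness bound in both parameters. The Rawlsian objective has the same optimal dependence on $\varepsilon$. For $k$-means, the best possible ratio is instead polynomial in $1/\varepsilon$.

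## 1 Introduction

A family assigned to a school cares about the commute and about who else attends. Families need not agree on the second point. Some want a school that mirrors the city, some want as even a mix as possible, and some only want their child not to be in a tiny minority. Dickerson et al. [2] argued that fair clustering should start from such individual utilities and optimize welfare. They did not give algorithms.

Zhang, Esmaeili and Morgenstern [1] gave algorithms after replacing individual utilities by a group-level penalty for disproportionate representation. They choose centers using distances alone and then optimize the assignment. This works because merging two clusters never increases their penalty.

That property fails already for the utility in [2, Theorem 3.1], where each person enjoys the *balance* $\min\{\text{red}/\text{blue},\text{blue}/\text{red}\}$ of their cluster. Consider a town with $m$ red and $2m$ blue residents. As one cluster, its residents have total balance $3m/2$. Split into an even cluster and a blue cluster, they have total balance $2m$. Now add, far away, two evenly mixed villages that almost coincide, and let $k=3$. Distances alone give the town one center, while welfare gives it two. With general preferences, an algorithm must decide how many clusters each region receives and which compositions they offer. These decisions interact, because neighboring regions exchange people.

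**Contributions and Outline.** Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives an algorithm for arbitrary Lipschitz preferences whose ratio is independent of $k$ and $n$, and then gives lower bounds. The table shows the ratio attainable with additive error $\varepsilon$ when each of the $\ell$ groups holds at least a $1/(2\ell)$ fraction of the population.

| Objective | Algorithm | NP-hard |
|---|---|---|
| Utilitarian $k$-median | $O(\ell\log\frac1\varepsilon)$ | $\Omega(\ell\log\frac1\varepsilon)$ |
| Rawlsian $k$-median, fixed $\ell$ | $O(\log\frac1\varepsilon)$ | $\Omega(\log\frac1\varepsilon)$ |
| Either objective, $k$-means, fixed $\ell$ | $O(\varepsilon^{-1}\log^2\frac1\varepsilon)$ | $\Omega(\varepsilon^{-1+1/\ell})$ |

The proofs are in the appendices.

## 2 Related Work

Proportional mixing was introduced in [3] and generalized in [4, 5]. The welfare algorithms of [1] follow the two-stage approach of [4, 5]. For constant group proportions, they turn an $\alpha$-approximation for a distance-only problem into ratio $2+\alpha$ for $k$-median and $6+4\alpha$ for $k$-means, with additive error $O(k/n)$. We show that a constant ratio with this additive error is NP-hard to achieve for individual preferences, even with two groups.

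Hakim et al. [6] treat arbitrary objectives that depend on the color counts of the clusters, including non-mergeable ones. Their running time is $O(kn^{\ell(k-1)})$. Dai, Makarychev and Vakilian [7] obtain ratio $O(\log k)$ in time $n^{O(\ell)}$ for constraints on color counts. Vakilian [8] obtains ratios $O(\log k)$ and $O(k\log k)$ in polynomial time for pairwise fair $k$-median and $k$-means. These results have no additive error, but their exponent or their ratio grows with $k$, and they do not model personal preferences. Hedonic diversity games [9] do model such preferences, but have no metric and no budget of centers. We know of no earlier polynomial-time guarantee independent of $k$ for our problem.

We use several known ideas:

- Moving optimal clusters onto precomputed centers comes from [4, 5]. Letting clusters share such a center appears in [6].
- Ball carving with exponential radii, and its analysis by local growth, come from [10, 11, 12].
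- Local relaxations, grouping and extreme-point rounding are used for capacitated $k$-median in [13, 14, 15].
- The repair of badly cut pairs follows [16].

The new ingredients are a two-level decomposition adapted to the growth of the metric, and a rounding that preserves compositions while losing only an absolute constant in distance.

## 3 Problem Statement

A set $\mathcal C$ of $n$ individuals lies in a metric space with distance $d$. Distinct individuals may be at distance zero. They are partitioned into color classes $\mathcal C^h$, $h\in\mathcal H$, with $|\mathcal H|=\ell\ge2$. Let $n_h=|\mathcal C^h|$ and $r_{\min}=\min_h n_h/n$. The *composition* of a nonempty cluster $C$ is the point $q(C)=(|C\cap\mathcal C^h|/|C|)_h$ of the probability simplex $\Delta$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

Each individual $j$ has a function $g_j:\Delta\to[0,1]$, computable in polynomial time, with
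$$|g_j(q)-g_j(q')|\le\|q-q'\|.$$
We assume neither convexity nor agreement within a group. Other ranges, Lipschitz constants and trade-off weights reduce to this case by rescaling $d$, $g_j$ and $\varepsilon$. For example, balance corresponds to $g_j=(1-\text{balance})/2$.

A solution $(S,\phi)$ consists of at most $k$ centers and an assignment $\phi:\mathcal C\to S$, with clusters $C_i=\phi^{-1}(i)$. Our algorithm chooses centers from $\mathcal C$. The solutions it competes with may use any points of the space. With $p=1$ for $k$-median and $p=2$ for $k$-means, define
$$\mathcal D_h=\sum_{j\in\mathcal C^h}d^p(j,\phi(j)),\qquad \mathcal G_h=\sum_{j\in\mathcal C^h}g_j\big(q(C_{\phi(j)})\big),\qquad D_h=\frac{\mathcal D_h+\mathcal G_h}{n_h}.$$
We minimize one of two objectives:
$$\textbf{Rawlsian: } R=\max_h D_h,\qquad\qquad \textbf{Utilitarian: } U=\frac1\ell\sum_hD_h .$$
These are the aggregations of [1], with $U$ divided by $\ell$ to put both on one scale. Their optimal values are $\mathrm{OPT_R}$ and $\mathrm{OPT_U}$.

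Let $w_h=1/n_h$, and write $w_j=w_h$ for $j\in\mathcal C^h$. The *weighted distance* of a solution is $W=\sum_hw_h\mathcal D_h$.

## 4 Algorithm and Theoretical Guarantees

Fix $\varepsilon\in(0,1/8]$ and set
$$\theta=\varepsilon r_{\min},\qquad \kappa=\ell\log\frac1\varepsilon+\log\frac1{r_{\min}},\qquad\gamma_1=\kappa,\qquad\gamma_2=\kappa^2/\theta.$$
From here on, all constants hidden in $O(\cdot)$ are absolute.

### 4.1 The Algorithm

> **Algorithm 1: PreferenceAlg**
> 1. Run a constant-factor algorithm for weighted $k$-median or $k$-means (e.g. [17]) with weights $w_j$. Let $V$ be its set of centers, with duplicates removed.
> 2. Sample the decomposition of $V$ given by Lemma 4.1.
> 3. For each guess described below, solve LP (1).
> 4. Round each feasible LP by Lemma 4.3, and return the list of resulting solutions.

**Locations and slots.** We call the elements of $V$ *locations*. The *home* $u_j$ of $j$ is its nearest location. Let $m(X)$ be the number of individuals with home in $X\subseteq V$, and let $W_0=\sum_jw_jd^p(j,u_j)$. Step 1 ensures that $W_0=O(W)$ for every solution.

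Let $\mathcal A$ be the set of compositions whose coordinates are multiples of $1/\lceil\ell/\varepsilon\rceil$. We call them *labels*. Every composition is within $\varepsilon$ of a label, and $T=|\mathcal A|\le(1/\varepsilon)^{O(\ell)}$. A *slot* $(v,a)\in V\times\mathcal A$ is a potential cluster at $v$. Its vector of color counts should lie in the convex cone
$$K_a=\big\{z\in\mathbb R^{\mathcal H}_{\ge0}:\ \big\|z-\|z\|a\big\|\le\varepsilon\|z\|\big\}.$$
A location may use several slots or none.

Let $J=2\ell T+\ell+2$. Let $M\ge16$ be the least power of $16$ such that
$$M\ge 4JTL^2/\theta^2,\qquad\text{where } B=M^{2+\log_{16}M}\text{ and } L=1+\log_2B.$$
Since $L=O(\log^2M)$, we have $\log M=O(\kappa)$. We assume $|V|\ge M$. Smaller $V$ is handled by enumeration in the proof of Theorem 4.4.

**The decomposition.** Let $N(x,t)=\{v\in V:d(x,v)\le t\}$. Let $\eta(x)>0$ be the least $t$ with $|N(x,t)|\ge M$.

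**Lemma 4.1.** *In polynomial time one can sample a partition of $V$ into blocks, and of each block into cells, with some singleton cells marked as loose. Each block or cell $X$ has a radius $\rho_X$, and the following hold.*

1. *$|X|\le B$, and $\eta(u)\le\rho_X$ for all $u\in X$.*
2. *Each cell $P$ has an anchor $x_P\in V$ with $P\subseteq N(x_P,\rho_P)$ and $|N(x_P,\rho_P)|\ge M|P|$.*
3. *If $P$ is a cell of block $Q$, then $\rho_P\le\rho_Q$. If $P$ is loose, then $\rho_P\le\rho_Q/M$.*
4. *Let $\tau(u,v)$ be the largest radius of a block or non-loose cell containing exactly one of $u,v$, or $0$ if there is none. Then $\mathbb E\,\tau(u,v)=O(\kappa)\,d(u,v)$.*

Property 2 says that every cell is tiny compared with its surroundings. We can therefore open all slots in a few cells and recover the extra centers elsewhere. Property 4 pays for detours of length $O(\rho_X)$ by people who cross the boundary of $X$. It does not cover loose cells. Their radii are so small that their detours are affordable whenever the enclosing block has noticeable traffic.

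**The linear program.** A *commodity* is a color-label pair $c=(h,a)$, with weight $w_c=w_h$. A *configuration* $\sigma$ of a block or cell $X$ consists of nonnegative integers, for $u,v\in X$: internal flows $f(u,v,c)$, exports $\mathrm{ex}(u,c)$ and imports $\mathrm{im}(v,c)$. Its supplies and loads are
$$y(u,c)=\mathrm{ex}(u,c)+\sum_vf(u,v,c),\qquad z(v,c)=\mathrm{im}(v,c)+\sum_uf(u,v,c).$$
We require that:

- $\sum_ay(u,(h,a))$ is the number of color-$h$ individuals with home $u$;
- every load is at most $n$, and $z_{v,a}:=(z(v,(h,a)))_h\in K_a$ for every slot.

The quantity $\mathrm{slots}(\sigma)$ is the number of nonzero vectors $z_{v,a}$. The *traffic* $\mathrm{tr}(\sigma)$ is the sum of all exports and imports. The *volume* is $m(X)$ plus the total load. Let $G_h(\sigma)$ be the minimum of $\sum_jg_j(a_j)$ over labelings of the color-$h$ individuals with home in $X$ that agree with $y$. This is a min-cost flow computation. Finally,
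$$\mathrm{cost}(\sigma)=\sum_{u,v,c}w_c\big(d^p(u,v)+\tau^p(u,v)\big)f(u,v,c)+\rho_X^p\sum_{u,c}w_c\big(\mathrm{ex}(u,c)+\mathrm{im}(u,c)\big).$$

Given budgets $b_h$ and $\Lambda$, the LP seeks a distribution over the configurations of each block $Q$, with expectation $\mathbb E_Q$. It also seeks flows $F(u,v,c)\ge0$ between locations in different blocks:
$$\begin{aligned}
&\sum_vF(u,v,c)=\mathbb E_Q\,\mathrm{ex}(u,c),\qquad \sum_vF(v,u,c)=\mathbb E_Q\,\mathrm{im}(u,c)&&\forall Q,\ u\in Q,\ c,\\
&\sum_Q\mathbb E_Q\,\mathrm{slots}\le k,\qquad\sum_Q\mathbb E_Q\,G_h\le b_h&&\forall h,\\
&\sum_Q\mathbb E_Q\,\mathrm{cost}+\sum_{u,v,c}w_cd^p(u,v)F(u,v,c)\le\Lambda.
\end{aligned}\tag{1}$$

A configuration is *light* if its volume is at most $\theta n/J$ and its cost is at most $\Lambda/J$. A *guess* specifies integers $b_h\in[0,n_h]$, a value $\Lambda$ that is zero or a power of two, and the configurations of at most $3J/\theta$ blocks. Those blocks are fixed to their guessed configurations. All other blocks may use only light ones. The number of relevant values of $\Lambda$ is polynomial in the input length.

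**Lemma 4.2.** *Fix a solution with values $W^*$ and $\mathcal G_h^*$. With probability at least $1/4$, LP (1) is feasible for some guess with $\Lambda=O(\gamma_p)W^*$ and $b_h\le\mathcal G^*_h+O(\varepsilon)n_h$ for all $h$.*

**Rounding.** We disconnect the regions with little traffic and route the remaining traffic through hubs. Near each hub, all but $J$ cells can be made integral without changing the hub's total exports or imports. We open all needed slots in the exceptional cells, and then return to $k$ clusters by displacing few people.

**Lemma 4.3.** *A feasible solution of LP (1) can be rounded, in time polynomial in the LP and input sizes, to a solution with at most $k$ centers and*
$$D_h\le\delta_h+b_h/n_h+O(\varepsilon)\quad\text{for all }h,$$
*where $\delta_h\ge0$ and $\sum_h\delta_h=O(\Lambda+W_0)$.*

Together, the lemmas give the main guarantee.

**Theorem 4.4.** *There is a randomized algorithm, running in time $n^{2^{O(\kappa^2)}}$ times a polynomial in the input length, that outputs a list of solutions with at most $k$ centers. For any fixed solution with values $W^*$ and $\mathcal G^*_h$, with high probability the list contains a solution satisfying*
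$$D_h\le\delta_h+\frac{\mathcal G_h^*}{n_h}+\varepsilon\quad\text{for all }h,\qquad\text{where }\delta_h\ge0\text{ and }\sum_h\delta_h=O(\gamma_p)\,W^*.$$
*In particular, with high probability the best listed solutions for the two objectives satisfy*
$$U\le O(\gamma_p)\,\mathrm{OPT_U}+\varepsilon,\qquad R\le O(\ell\gamma_p)\,\mathrm{OPT_R}+\varepsilon.$$

**Remark.** The factor $\gamma_p$ multiplies only the distance term. Each group's composition term appears with coefficient one. There is also no $k/n$ term, so the theorem applies even when clusters have constant size.

### 4.2 Lower Bounds

**Theorem 4.5.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Fix $\ell\ge2$ and $\varepsilon\le\varepsilon_0$, and let*
$$\alpha_1=c\,\ell\log(1/\varepsilon),\qquad\alpha_2=c\,\ell^2\varepsilon^{-1+1/\ell}.$$
*For either objective, it is NP-hard to find a solution of value at most $\alpha_p\mathrm{OPT}+\varepsilon$. This holds even when $r_{\min}\ge1/(2\ell)$ and $k/n$ is below any given positive constant.*

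The reduction uses compositions as names. There are $(1/\varepsilon)^{\Omega(\ell)}$ distinguishable compositions. That is enough to give distinct names to any two sets within distance $\Omega(\ell\log(1/\varepsilon))$ in a bounded-degree covering instance. Traveling less than this distance then gives no advantage in solving the covering problem.

**Corollary 4.6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\varepsilon\le\varepsilon_0$. On instances with $r_{\min}\ge1/(2\ell)$, the best polynomial-time ratio for Utilitarian $k$-median with additive error $\varepsilon$ is $\Theta(\ell\log(1/\varepsilon))$. Moreover, even for $\ell=2$, neither objective admits a polynomial-time guarantee of the form $O(1)\cdot\mathrm{OPT}+O(k/n)$.*

The first statement combines the two theorems. For the second, choose $\varepsilon$ so that $\alpha_p$ exceeds the claimed ratio, and then take $k/n$ much smaller than $\varepsilon$.

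## Appendix A. Useful Facts

We often use the inequalities $\theta\le1/16$, $\theta n\le\varepsilon n_h$, $\ell\theta\le1$ and $w_{\max}\le w_{\min}/\theta$. Since $n\ge|V|\ge M$, we also have $\ell\le\theta n$.

**Fact A.1.** *Moving one individual to another cluster increases each $\mathcal G_h$ by at most $5$.*

*Proof.* The mover's term changes by at most $1$. If $j\in C$ and $|C|\ge2$, then $\|q(C)-q(C\setminus\{j\})\|\le2/|C|$. So in each of the two affected clusters, the other members' terms change by at most $2$ in total. ∎

When clusters or slots are placed at locations, we call a location *open* if it hosts at least one, and *closed* otherwise.

**Fact A.2.** *Suppose $\bar k$ locations are closed and there are $K\le k+\delta\bar k$ clusters, of total mass at most $n$. Then we can delete clusters of total mass at most $\delta n$ so that at most $k$ remain and every open location stays open.*

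*Proof.* Assume $K>k$, so that $\bar k>0$. Mark one cluster at each open location. As $|V|\le k$, at least $(K-k)+\bar k$ clusters are unmarked. The lightest $K-k$ of these have mass at most $n(K-k)/\bar k\le\delta n$. ∎

**Fact A.3 (Shapley–Folkman).** *Consider $t$ finitely supported distributions, with a vector in $\mathbb R^J$ attached to each outcome. We can efficiently modify the distributions, without enlarging their supports or changing the sum of the expected vectors, so that all but at most $J$ are point masses.*

*Proof.* The requirements are $t+J$ linear equations in nonnegative variables. A basic solution has at most $t+J$ positive entries, and each distribution needs at least one. ∎

## Appendix B. Omitted Proofs

### B.1 Proof of Lemma 4.1

**Scales.** Fix $x\in V$. Let $\beta_i=|N(x,16^i\eta(x)/2)|$ for $i\ge-1$, and let $I=1+\log_{16}M$. If $\beta_{i+1}>M\beta_i$ for some $i\in\{0,\dots,I-1\}$, take the least such $i$ and call $x$ *fast*. Otherwise take $i=I$ and call $x$ *slow*. The *scale* of $x$ is $s(x)=16^{i-1}\eta(x)$.

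Since $\beta_0<M\le M\beta_{-1}$, the choice of $i$ gives $\beta_i\le M\beta_{i-1}$ and $\beta_i\le M^{i+1}\le B$. Hence, for every $x$,
$$|N(x,8s(x))|\le\min\{B,\ M|N(x,s(x)/2)|\},\qquad\eta(x)\le16s(x).\tag{2}$$
In addition,
$$x\text{ fast}\ \Rightarrow\ |N(x,128s(x))|>M|N(x,8s(x))|,\qquad x\text{ slow}\ \Rightarrow\ s(x)=M\eta(x).\tag{3}$$

**Claim B.1.** *For any $Z\subseteq V$, we can sample disjoint pieces of $V$ with the following properties. Each piece has a seed $x\in Z$, lies in $N(x,2s(x))$, and is said to have scale $s(x)$. Every $u\in Z$ lies in a piece of scale at least $s(u)$. For all $u,v\in V$, the largest scale of a piece containing exactly one of them (zero if there is none) has expectation $O(\kappa)d(u,v)$.*

*Proof.* Scan $Z$ by nonincreasing scale. Make $x$ a seed if $d(x,x')>s(x')$ for every earlier seed $x'$. The balls $N(x,s(x)/2)$ around the seeds are then disjoint.

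We first bound the number of seeds near a location $u$. List the seeds with $d(x,u)\le3s(x)$ as $x_1,\dots,x_t$, by nondecreasing scale. Let $A_i$ be the total size of the balls $N(x_e,s(x_e)/2)$ for $e\le i$. All these balls lie in $N(x_i,8s(x_i))$. So (2) gives $A_i\le B$ and $A_i\le M(A_i-A_{i-1})$. Thus $1\le A_1\le(1-1/M)^{t-1}B$, which implies
$$t\le t_0:=1+M\ln B.$$

Let $\lambda=\ln(1+t_0)=O(\kappa)$. Each seed $x$ independently draws $\xi_x\in[0,1]$ with density
$$\frac{\lambda e^{-\lambda\xi}}{1-e^{-\lambda}}=\lambda\Big(\Pr[\xi_x\ge\xi]+\frac1{t_0}\Big).$$
Its piece is the ball $N(x,(1+\xi_x)s(x))$ minus all earlier pieces. Every $u\in Z$ is a seed or lies within $s(x')$ of an earlier seed $x'$. Its piece therefore has scale at least $s(u)$.

Fix $u,v$, and consider the first seed $x$ whose ball meets $\{u,v\}$. The quantity to be bounded is $s(x)$ if this ball contains exactly one of the two, and is zero otherwise. Seeds with $s(x)<d(u,v)$ contribute at most $d(u,v)$ in total.

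Any other seed whose ball can meet $\{u,v\}$ has $d(x,u)\le3s(x)$, so there are at most $t_0$ of them. Its ball separates $u$ from $v$ only for $\xi_x$ in an interval of length at most $d(u,v)/s(x)$. By the density formula, this has probability at most
$$\frac{\lambda d(u,v)}{s(x)}\Big(\Pr[\text{the ball of $x$ meets }\{u,v\}]+\frac1{t_0}\Big).$$
Multiply by $s(x)$ and by the probability that no earlier ball meets $\{u,v\}$, and sum over these seeds. The events "$x$ is first" are disjoint, so the sum is at most $2\lambda d(u,v)$. ∎

Apply the claim with $Z=V$. The nonempty pieces are the blocks. A block $Q$ with seed $x$ has radius $\rho_Q=128s(x)$. We form its cells as follows.

- If $x$ is fast, then $Q$ is a single cell, with anchor $x$ and the same radius.
- If $x$ is slow, apply the claim again, with fresh randomness and with $Z$ the set of fast locations of $Q$. The nonempty intersections of the new pieces with $Q$ are cells. A cell with seed $x'$ has anchor $x'$ and radius $128s(x')$. Each remaining $u\in Q$ is slow. It becomes a loose cell with anchor $u$ and radius $\eta(u)$.

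The size bound in Property 1 follows from (2). The function $\eta$ is $1$-Lipschitz, so every $u$ in a piece with seed $x$ has $\eta(u)\le\eta(x)+2s(x)\le18s(x)$. This proves Property 1.

Property 2 follows from (3) for non-loose cells, and from the definition of $\eta$ for loose cells. Every $u\in Q$ has $s(u)\le s(x)$, which together with (3) gives Property 3.

For Property 4, if $u$ and $v$ lie in different blocks, then $\tau(u,v)$ is the larger of their two block radii. The first application of the claim bounds this contribution. If they lie in one block, the second application bounds the conditional expectation of $\tau(u,v)$. ∎

### B.2 Proof of Lemma 4.2

Place each cluster of the given solution $(S^*,\phi^*)$ at the location nearest to its center, without merging any clusters. Let $v_j$ be the location of the cluster of $j$. Since $d(\phi^*(j),v_j)\le d(\phi^*(j),u_j)$, we have $d(u_j,v_j)\le2d(u_j,j)+2d(j,\phi^*(j))$. Therefore
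$$\sum_jw_jd^p(u_j,v_j)=O(W^*).\tag{4}$$
Let $\bar k$ be the number of closed locations, and let $\pi(u)$ be the open location nearest to $u$. These objects do not depend on the decomposition.

Let $\beta=O(\kappa)$ satisfy $\mathbb E\tau\le\beta d$. Call a pair $(u,v)$ *bad* if $\tau(u,v)>(\beta/\theta)d(u,v)$. Each pair is bad with probability at most $\theta$, and
$$\mathbb E\big[\tau^p(u,v)\mathbf 1\{(u,v)\text{ is not bad}\}\big]\le\beta(\beta/\theta)^{p-1}d^p(u,v)=O(\gamma_p)d^p(u,v).\tag{5}$$

Add an empty cluster at every $u$ for which $(u,\pi(u))$ is bad. Then move every $j$ for which $(u_j,v_j)$ is bad. It goes to the new cluster at $u_j$ if there is one, and to a cluster at $\pi(u_j)$ otherwise.

Let $v'_j$ be the resulting location of $j$. Then $v'_j\in\{v_j,\pi(u_j),u_j\}$, the pair $(u_j,v'_j)$ is not bad, and $d(u_j,\pi(u_j))\le d(u_j,v_j)$. By (4), (5) and three uses of Markov's inequality, the following hold together with probability at least $1/4$:

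- at most $4\theta n$ individuals move;
- at most $4\theta\bar k$ clusters are added;
- $\sum_jw_j\big(d^p(u_j,v'_j)+2\tau^p(u_j,v'_j)\big)=O(\gamma_p)W^*$.

At least $\bar k/2$ locations remain closed, so Fact A.2 applies with $\delta=8\theta$. Move the members of each deleted cluster to a surviving cluster at the same location. Now at most $k$ clusters remain. By Fact A.1, each $\mathcal G_h$ has grown by at most $60\theta n$.

Give each nonempty cluster a label within $\varepsilon$ of its composition, and let $a_j$ be the label of the cluster of $j$. Then
$$\sum_{j\in\mathcal C^h}g_j(a_j)\le\mathcal G^*_h+61\varepsilon n_h.$$
The count vectors of clusters with location $v$ and label $a$ sum to a vector in $K_a$. Sending each $j$ from $u_j$ to the slot $(v'_j,a_j)$ therefore defines one configuration per block and an integral flow $F$, using at most $k$ slots.

A person moving between two blocks pays for two radii, each at most $\tau(u_j,v'_j)$. So the left side of the last constraint of (1) is $O(\gamma_p)W^*$. Round it up to obtain $\Lambda$, and round up $\sum_QG_h$ to obtain $b_h$. The volumes sum to $2n$ and the costs sum to at most $\Lambda$. Hence at most $2J/\theta+J\le3J/\theta$ configurations are not light. Guessing them makes the LP feasible. ∎

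### B.3 Proof of Lemma 4.3

**Step 1: Isolate or split each block.** Let $t_Q=\mathbb E_Q\mathrm{tr}$. If $t_Q\le\theta m(Q)$, call $Q$ *isolated*. Otherwise split $Q$ into its cells.

A configuration of $Q$ restricts to each cell by turning flows across the cell's boundary into exports and imports. Each cell thus inherits a distribution. Add to $F$ the expected flows between different cells of $Q$. We call the isolated blocks and the cells of split blocks *units*. The two flow equations of (1) now hold for units.

For each configuration $\sigma$ of $Q$, its restrictions to the non-loose cells cost at most $2\,\mathrm{cost}(\sigma)$ in total. Indeed, an export or import of $Q$ is charged at radius $\rho_P\le\rho_Q$. A flow from $u$ to $v$ between two cells is charged at most twice, each time at a radius at most $\tau(u,v)$.

The loose cells of $Q$ export at most $m(Q)$ people, and import at most $m(Q)+t_Q$ in expectation. For a split block,
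$$w_{\max}\Big(\frac{\rho_Q}M\Big)^p\big(2m(Q)+t_Q\big)\le\frac{3}{M\theta^2}\,w_{\min}\rho_Q^p\,t_Q\le\mathbb E_Q\,\mathrm{cost}.\tag{6}$$
By Property 3, this bounds their expected cost. Hence
$$\sum_{\text{units}}\mathbb E\,\mathrm{cost}+\sum_{u,v,c}w_cd^p(u,v)F(u,v,c)=O(\Lambda).\tag{7}$$

**Step 2: Form districts.** Divide the cells of split blocks into $L$ classes, where class $i$ has $2^i\le|P|<2^{i+1}$. Scan each class by nondecreasing radius. A cell $P$ founds a new *district* if $N(x_P,2\rho_P)$ is disjoint from the corresponding balls of all earlier founders in its class. Otherwise it joins the district of an earlier founder in its class whose ball it meets.

The *hub* $x_\Gamma$ and the radius $\rho_\Gamma$ of a district $\Gamma$ are the anchor and radius of its founder. For every $P\in\Gamma$,
$$\rho_\Gamma\le\rho_P\qquad\text{and}\qquad d(u,x_\Gamma)\le5\rho_P\quad\text{for all }u\in P.\tag{8}$$

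For a district of class $i$, the ball $N(x_\Gamma,\rho_\Gamma)$ has at least $M2^i$ locations by Property 2. Each location lies in at most $L$ such balls. By Hall's theorem, we can choose pairwise disjoint *reserves* $Y_\Gamma\subseteq N(x_\Gamma,\rho_\Gamma)$ of size $\lfloor M2^i/L\rfloor$. Set $k_\Gamma=JT2^{i+1}$ and $\nu=\theta^2/L$. The choice of $M$ gives
$$k_\Gamma\le\nu|Y_\Gamma|.\tag{9}$$

Let $m_\Gamma=m(N(x_\Gamma,2\rho_\Gamma))$, so that $\sum_\Gamma m_\Gamma\le Ln$. Let $t_\Gamma$ be the total expected traffic of the cells of $\Gamma$. If $t_\Gamma\le\theta m_\Gamma/L$, declare all cells of $\Gamma$ isolated. Otherwise call $\Gamma$ *busy*. The isolated units have total expected traffic at most $2\theta n$.

**Step 3: Make most units integral.** In each busy district, apply Fact A.3 to the cells. Preserve the totals of the following $J$ quantities: the exports of each commodity, the imports of each commodity, each $G_h$, $\mathrm{slots}$ and $\mathrm{cost}$. The at most $J$ cells that remain fractional contain at most $k_\Gamma$ slots.

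Apply Fact A.3 once more, to all isolated units together. Here preserve each $G_h$, $\mathrm{slots}$, $\mathrm{cost}$ and $\mathrm{tr}$. For each of the at most $J$ isolated units still fractional, select a configuration in its support with the fewest slots.

Such a unit does not belong to a guessed block. So the selected configuration is a light configuration of a block, or a restriction of one. Its traffic and its values $G_h$ are at most that configuration's volume, and hence at most $\theta n/J$. Its cost is at most $2\Lambda/J$ unless the unit is a loose cell.

After these changes:

- $\sum\mathbb E\,\mathrm{slots}\le k$ and $\sum\mathbb E\,G_h\le b_h+\theta n$;
- the isolated units have total traffic at most $3\theta n$;
- the units other than isolated loose cells have total expected cost $O(\Lambda)$.

Let $z^\circ_{v,a}$ be the expected load vectors. By convexity, $z^\circ_{v,a}\in K_a$. Open every slot with $z^\circ_{v,a}\ne0$. This opens at most $k+\sum_{\Gamma\text{ busy}}k_\Gamma$ slots. By (9), at most $\ell\nu|V|\le\theta n$ entries of $z^\circ$ are non-integral.

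**Step 4: Route fractionally.** In each unit, average the labelings that attain the values $G_h$. This gives a fractional labeling with the expected supplies. Its $g$-cost for color $h$ is at most $b_h+\theta n$. Route the expected internal flow of each unit.

For busy districts $\Gamma,\Gamma'$, possibly equal, let $F(\Gamma,\Gamma',c)$ be the total $F$-flow of commodity $c$ from cells of $\Gamma$ to cells of $\Gamma'$. Step 3 preserved each busy district's total exports and imports of $c$. So, for all pairs at once, we can match $F(\Gamma,\Gamma',c)$ units of the new exports of $\Gamma$ to new imports of $\Gamma'$.

By (8), mass matched from a cell $P$ to a cell $P'$ travels at most $5\rho_P+d(x_\Gamma,x_{\Gamma'})+5\rho_{P'}$. The weighted $p$-th powers of the two outer terms sum to $O(\Lambda)$ by Step 3. For the middle term, take any pair $(u,v)$ contributing to $F(\Gamma,\Gamma',c)$, with cells $P_u$ and $P_v$. Then
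$$d(x_\Gamma,x_{\Gamma'})\le5\rho_{P_u}+d(u,v)+5\rho_{P_v}.$$
By (7), the middle terms also contribute $O(\Lambda)$.

Call the unmatched exports *stranded*. They consist of the new exports of isolated units, at most $3\theta n$, and the amounts that $F$ sent from busy districts to isolated units, at most $2\theta n$. Symmetrically, at most $5\theta n$ imports are unmatched, so
$$\sum_{v,a}\|z^\circ_{v,a}\|\le n+5\theta n.\tag{10}$$
The sum of $w_j\eta(u_j)^p$ over the stranded mass is $O(\Lambda)$. This follows from Property 1, together with (6) for loose cells and the cost bound of Step 3 for all other units.

**Step 5: Return to $k$ slots.** Consider a busy district $\Gamma$ for which at least half of $Y_\Gamma$ is open. For an open $v\in Y_\Gamma$, let $A_v$ be the mass routed to $v$. Let $A'_v$ be the part of it with home in $N(x_\Gamma,2\rho_\Gamma)$. Close the $k_\Gamma$ open locations of $Y_\Gamma$ with the smallest scores
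$$\frac{A_v}{\sum_{v'\in Y_\Gamma}A_{v'}}+\frac{A'_v}{m_\Gamma},$$
where $0/0=0$. The scores sum to at most $2$. By (9), we close at most a $2\nu<1$ fraction of the open locations, so their scores sum to at most $4\nu$. Send the displaced mass to a slot that remains open in $Y_\Gamma$.

Mass with home outside $N(x_\Gamma,2\rho_\Gamma)$ was already traveling at least $\rho_\Gamma$, so its distance at most triples. Since $\Gamma$ is busy, the rest of the displaced mass costs at most
$$w_{\max}\cdot4\nu m_\Gamma(3\rho_\Gamma)^p\le4\cdot3^p\,w_{\min}t_\Gamma\rho_\Gamma^p.$$
These terms sum to $O(\Lambda)$ by (7) and (8). The reserves are disjoint, so no mass is displaced twice and at most $4\nu n$ is displaced in total.

Let $\bar k$ be the number of locations now closed. In every other busy district, more than half of the reserve is closed. By (9), at most $k+2\nu\bar k$ slots are open.

Next, scan $V$ by nondecreasing $\eta$ and greedily select disjoint balls $N(u,\eta(u))$. Open one slot in each selected ball that has no open location. This adds at most $\bar k/M\le\nu\bar k$ slots. Every location $u$ now has an open location within $3\eta(u)$. Send the stranded mass to such locations, at cost $O(\Lambda)$.

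At least $\bar k/2$ locations are still closed, so Fact A.2 applies with $\delta=6\nu$. Move the mass of each deleted slot to a surviving slot at the same location.

We now have a set $\mathcal O$ of at most $k$ slots and a fractional assignment of everyone to $\mathcal O$. Its weighted distance, measured from homes, is $O(\Lambda)$. Call mass *regular* if it is still in the slot that Step 4 gave it. Regular mass respects the loads $z^\circ$. The irregular mass is at most $5\theta n+10\nu n\le6\theta n$.

**Step 6: Round the assignment.** Give individual $j$ the price $2^pd^p(j,v)+g_j(a)$ for slot $(v,a)$. The fractional assignment has total price at most $n_h\delta_h+b_h+7\theta n$ for color $h$, where $n_h\delta_h$ denotes its distance part. By the triangle inequality, $\sum_h\delta_h=O(\Lambda+W_0)$.

For each color $h$ separately, solve the following min-cost flow problem. Slot $(v,a)\in\mathcal O$ has capacity $\lceil z^\circ(v,(h,a))\rceil$. An additional overflow node has capacity equal to the irregular mass of color $h$, rounded up. An individual sent to the overflow node joins their cheapest slot in $\mathcal O$ and pays its price. The fractional assignment gives a feasible flow, so an integral optimum has no larger price.

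Let $z_{v,a}$ be the resulting color counts. The positive parts of $z-z^\circ$ sum to at most $\theta n+6\theta n+\ell\le8\theta n$. Since $z$ has total $n$, inequality (10) gives
$$\sum_{(v,a)\in\mathcal O}\|z_{v,a}-z^\circ_{v,a}\|\le21\theta n.$$
For a slot with label $a$, omitting subscripts, $z^\circ\in K_a$ implies
$$\big\|z-\|z\|a\big\|\le\varepsilon\|z^\circ\|+2\|z-z^\circ\|\le\varepsilon\|z\|+3\|z-z^\circ\|.$$
Each member $j$ of the slot therefore has composition cost at most $g_j(a)+\varepsilon+3\|z-z^\circ\|/\|z\|$. Summed over color $h$, the excess over the label costs is at most $\varepsilon n_h+63\theta n$.

Finally, center each nonempty slot $(v,a)$ at its member nearest to $v$. These centers are distinct individuals, and each member $j$ is within $2d(j,v)$ of its center. Hence $D_h\le\delta_h+b_h/n_h+71\varepsilon$. ∎

### B.4 Proof of Theorem 4.4

Suppose $|V|\ge M$. Lemmas 4.2 and 4.3, together with $W_0=O(W^*)$, give the guarantee with additive error $O(\varepsilon)$ and probability $1/4$. Divide $\varepsilon$ by an absolute constant and take the union of the lists from independent runs. A block has $n^{O(B^2\ell T)}$ configurations, and at most $3J/\theta$ blocks are guessed. Since $B=2^{O(\kappa^2)}$, the time bound follows.

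Suppose $|V|<M$. Enumerate all integral loads $z_{v,a}\in K_a$ that have the correct color totals and at most $k$ nonzero slots. For each, find a cheapest assignment with exactly these loads under the prices of Step 6, and choose centers as in that step. One candidate is the given solution, relocated as in (4) and labeled. This yields the guarantee with $\sum_h\delta_h=O(W^*)$ and additive error $2\varepsilon$, which we rescale as before.

The two welfare bounds follow because every solution has $W\le\ell U\le\ell R$. ∎

## Appendix C. Hardness of Approximation

We prove Theorem 4.5. Auxiliary notation is local to this appendix. We use the following theorem of Petrank [18].

> There are constants $b$ and $\gamma>0$ for which the following problem is NP-hard. Given a 3-dimensional matching instance with $3N$ elements, each in at most $b$ triples, distinguish whether it has a perfect matching (YES) or every matching has at most $(1-\gamma)N$ triples (NO).

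We may assume that every element is in some triple. A cover by $N+t$ triples has $3t$ surplus incidences, so it contains a matching of size at least $N-2t$. In the NO case, every cover therefore has at least $N+\gamma N/2$ triples.

**Stretching the instance.** Fix integers $s,t\ge1$. For each incidence of an element $e$ with a triple, create a *wire*. It has new elements $x_0,\dots,x_{2s-1}$, and we put $x_{2s}=e$. Replace $e$ by $x_0$ in the triple, and add the sets $\{x_i,x_{i+1}\}$ for $0\le i<2s$. Let $I\le3bN$ be the number of wires, and set $k=N+sI$. There are at most $9bsN$ elements.

In the YES case, $k$ sets partition the elements. Take the triples of the matching. In their wires take $\{x_1,x_2\},\dots,\{x_{2s-1},x_{2s}\}$. In all other wires take $\{x_0,x_1\},\dots,\{x_{2s-2},x_{2s-1}\}$.

In the NO case, consider any cover. It uses at least $s$ pairs from each wire, to cover the odd-indexed elements. Suppose it uses exactly $s$ and these cover $e$. Then they miss another even-indexed element. That element must be $x_0$, so the wire's triple is in the cover.

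It follows that the chosen triples, together with the triple of each wire using more than $s$ pairs, cover the original instance. The cover thus has at least $k+\gamma N/2$ sets. Each uncovered element can be covered by one more set, so with $c_0=\gamma/(18b)$:
$$\text{in the NO case, any $k$ sets miss at least a $c_0/s$ fraction of the elements.}\tag{11}$$

Join two elements by an edge if they share a set, and let $r=st$. Call two distinct sets *close* if they contain elements at graph distance at most $2r$. The graph has bounded degree and branches only at the ends of wires, which have length $2s$. A ball of radius $2r+1$ therefore meets $2^{O(t)}$ wires. So, for an absolute constant $C\ge2$, each element lies in $A\cup A'$ for at most $sC^t$ close pairs $A,A'$.

**Naming the sets.** Let $\delta=300s\varepsilon/c_0$, and assume that
$$sC^t<(22\delta)^{-(\ell-1)}.\tag{12}$$
Consider the compositions with $q_h=1/\ell+y_h-y_{h-1}$, where $y_0=y_\ell=0$ and $y_1,\dots,y_{\ell-1}\in[0,1/(2\ell)]$. Their coordinates lie in $[\frac1{2\ell},\frac3{2\ell}]$. Their projection to the first $\ell-1$ coordinates has volume $(2\ell)^{-(\ell-1)}$.

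An $\ell_1$ ball of radius $\delta$ in $\mathbb R^{\ell-1}$ has volume $(2\delta)^{\ell-1}/(\ell-1)!\le(2\mathrm e\delta/(\ell-1))^{\ell-1}$. Let $\mathcal Q$ be a maximal set of rational compositions of this form at pairwise distance greater than $\delta$. Its closed $\delta$-balls cover the region, so $|\mathcal Q|\ge(22\delta)^{-(\ell-1)}$.

We assign some $q_e\in\mathcal Q$ to each element $e$. Let $a_A$ be the average of $q_e$ over $e\in A$. We want
$$\|a_A-a_{A'}\|>\delta/12\quad\text{for every close pair }A,A'.\tag{13}$$
Assign the elements one at a time. In $a_A-a_{A'}$, some $q_e$ has a nonzero coefficient, and every nonzero coefficient has absolute value at least $1/6$. When the last element with a nonzero coefficient is assigned, at most one member of $\mathcal Q$ violates (13) for this pair, since two violators would be within $\delta$ of each other. By (12), a valid choice always remains.

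**The clustering instance.** Replace each element $e$ by a *bundle* of $m$ coincident individuals with composition $q_e$. Here $m$ is any common multiple of the denominators in $\mathcal Q$. Then $r_{\min}\ge1/(2\ell)$ and $k/n\le1/m$.

Choose a rational $\sigma$ with $\delta/48\le(\sigma r)^p\le\delta/24$. The distance between two bundles is $\sigma$ times the minimum of their graph distance and $2r+1$. An individual $j$ in the bundle of $e$ has the $1$-Lipschitz preference
$$g_j(q)=\min\Big\{1,\ \min_{A\ni e}\|q-a_A\|\Big\}.$$
For fixed parameters, the construction takes polynomial time.

In the YES case, make each set $A$ of the partition a cluster, centered at one of its members. Its composition is exactly $a_A$. So for both objectives,
$$\mathrm{OPT}\le\sigma^p\le\frac{\delta}{24r^p}.$$

In the NO case, take any solution. Call $j$ *content* if it is within $\sigma r$ of its center and its composition cost is at most $\delta/24$. A content individual has a *witness*: a set $A$ containing its element such that $a_A$ is within $\delta/24$ of the cluster's composition.

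Two content members of one cluster have elements at graph distance at most $2r$. By (13), they have the same witness. So $k$ sets cover all elements whose bundles have a content member.

By (11), at least a $c_0/s$ fraction of the bundles have no content member. These bundles hold at least a $c_0/(3s)$ fraction of every color, and each of their members pays at least $\delta/48$. Therefore, for every $h$,
$$D_h\ge\frac{c_0\delta}{144s}>2\varepsilon.$$

Let $\alpha=c_0r^p/(13s)=(c_0/13)s^{p-1}t^p$. In the YES case, $\alpha\,\mathrm{OPT}+\varepsilon<2\varepsilon$. A solution of value at most $\alpha\,\mathrm{OPT}+\varepsilon$ therefore distinguishes the two cases.

**Choosing the parameters.** With $C'=6600/c_0$, condition (12) reads
$$s^\ell C^t(C'\varepsilon)^{\ell-1}<1.$$

- For $p=1$, take $s=1$ and $t=\lfloor\ell\log(1/\varepsilon)/(5\log C)\rfloor$. If $\varepsilon\le C'^{-2}$, then $(C'\varepsilon)^{\ell-1}\le\varepsilon^{\ell/4}$, while $C^t\le\varepsilon^{-\ell/5}$. The condition holds, and $\alpha=\Omega(\ell\log(1/\varepsilon))$.
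- For $p=2$, take $t=\ell-1$ and $s=\lfloor\varepsilon^{-1+1/\ell}/(2CC')\rfloor$. The condition holds, and $\alpha=\Omega(\ell^2\varepsilon^{-1+1/\ell})$.

In both cases $s,t\ge1$ once $\varepsilon$ is below an absolute constant. ∎

## Appendix D. Limitations

The exponent in the running time is large, so Theorem 4.4 is a statement about approximability. For the group-level penalty of [1], their algorithms are much faster and have better constants.

Two gaps remain. For the Rawlsian $k$-median objective, our bounds differ by a factor of $\ell$. For $k$-means, the exponent of $1/\varepsilon$ lies between $1-1/\ell$ and $1$.

Our utilities are additive in distance and composition, while the framework of [2] also allows non-additive utilities. The guarantees concern group averages, so a small fraction of individuals may be served poorly. Finally, the lower bound uses preferences that vary between individuals. It leaves open whether a single shared preference, such as balance, admits a ratio independent of $\varepsilon$.
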